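\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{The Asymptotically Optimal Ultimate Bound in Adaptive-Robust Control of Euler-Lagrange Systems from Position Samples with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately an uncertain Euler-Lagrange system can track when only noisy position samples are available and no uncertainty bound is known. The system is fully actuated and locally Lipschitz, the disturbance is deterministic and bounded, the horizon is fixed, and the noise is independent Gaussian with known variance $\sigma^2$. The results hold with probability tending to one as the sampling interval $h$ tends to zero. The error of each joint is required to scale with the size $c$ of its uncertainty over the preceding time $\theta\asymp h^{\gamma/5}$, $0\le\gamma<1$, down to any fixed positive $c$. The optimal bound of this kind is
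\[
(1+\sqrt\gamma)^{4/5}\,(c/C_F)^{1/5}\,\big(\sigma^2h\log(1/h)\big)^{2/5},
\]
where $C_F=0.4446\ldots$ is Fuller's constant. No controller achieves a smaller constant, even with known constant inertia and unlimited torque. For each tolerance, one controller built from time-delayed input and position data comes within that tolerance on every system of the class, after an initial transient. It needs no nominal model, and its effort is at most proportional to $c$. For $\gamma=0$ the bound equals the best possible with $c$ known. For $\gamma>0$ the first factor is the exact price of ending gain overestimation within the time $\theta$.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{R}{obust} control of a mechanical system requires a gain that matches the uncertainty. Too small a gain lets the uncertainty drive the error, and too large a gain lets the sensor noise drive it. Time-Delayed Control (TDC) \cite{hsia,yt} reduces the need for a model by inferring the uncertainty from recent input and motion. Adaptive sliding mode control \cite{plestan,obeid} reduces the need for a bound by adjusting the gain online.

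Roy and Kar \cite{roy} combined these ideas in Time-Delayed Adaptive Robust Control (TARC). They sought a rule for the sampling interval, a position-only design that limits the effect of measurement error, and an adaptive law that neither overestimates nor underestimates the gain. Their analysis gives sufficient conditions for ultimate boundedness. It contains no noise model, and so it cannot say how small the ultimate bound can be made or how far the last goal is attainable.

Later work has widened the sufficient conditions. Artificial delays now handle state constraints \cite{gupta} and velocity-free tracking within a prescribed funnel \cite{paul}. Data-driven control achieves an error proportional to the amplitude of a bounded noise \cite{tabuada}. Optimality results exist for differentiation under bounded noise with a known derivative bound \cite{seeber}, and for the order of accuracy with exact state samples \cite{zapf}. In statistics, exact sup-norm risks are known for a signal in a given smoothness class \cite{koro,donoho}, as are exact constants for several adaptive estimation problems \cite{tsy,klem}. There the signal is estimated from a completed record and no plant is controlled. To the author's knowledge, neither literature gives the optimal ultimate bound of an adaptive loop under random noise, or its dependence on the speed of adaptation.

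\subsection{Problem Definitions and Contributions}
Three problems arising from \cite{roy} are solved. Each answer is asymptotic as $h\to0$, on a fixed horizon, under Assumptions \ref{a1} and \ref{a2} below.
\begin{itemize}
\item \textit{\textbf{Problem 1:} What ultimate bound does a given sampling interval permit?}

With uncertainty bound $c$, no controller can guarantee a smaller constant than that in $(c/C_F)^{1/5}(\sigma^2h\log(1/h))^{2/5}$, even if it knows $c$ and the model (Theorem \ref{t1}).

\item \textit{\textbf{Problem 2:} How much accuracy is lost when the inertia, the remaining dynamics and $c$ are all unknown?}

None is lost to leading order. Theorem \ref{t2} approaches the same constant from position samples alone, with torque that stays bounded as $h\to0$.

\item \textit{\textbf{Problem 3:} Can overestimation and underestimation be removed together?}

Suppose that the error must follow a decrease of the uncertainty within a time $\theta\asymp h^{\gamma/5}$, $0\le\gamma<1$. Theorems \ref{t1} and \ref{t2} show that the optimal constant is then multiplied by exactly $(1+\sqrt\gamma)^{4/5}$. Any fixed recovery time is free. The price tends to $2^{4/5}$ as $\theta$ approaches the time scale of the loop.
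\end{itemize}

\subsection{Organization}
Section II first proves the lower bounds. It then introduces the estimates, discusses related adaptive laws, and constructs the controller. Section III concludes. Two elementary lemmas are proved in the appendices.

\subsection{Notations}
All limits refer to $h\to0$. Define
\begin{equation}\label{units}
C_F=\sqrt{\frac{\sqrt{33}-1}{24}},\qquad \ell=\log\frac1h+\sqrt{\log\frac1h},\qquad b=\Big(\frac{\sigma^2h\ell}{\sqrt{C_F}}\Big)^{1/5}.
\end{equation}
Thus $b^2\sim C_F^{-1/5}(\sigma^2h\log(1/h))^{2/5}$. Further, $(F*x)(t)=\int_0^\infty F(s)x(t-s)\,ds$ and $\lceil z\rfloor^{a}=|z|^a\,\mathrm{sgn}\,z$. The $L^p$ norm on $[0,\infty)$ is $\|\cdot\|_p$, and $\Phi$ is the standard normal distribution function.

\section{Controller Design}
\subsection{Ultimate Boundedness: Revisited}
On a fixed interval $[0,T]$, consider
\begin{equation}\label{sys}
M(q)\ddot q+N(q,\dot q)+d(t)=\tau(t),\qquad q,\tau\in\mathbb R^n,
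\end{equation}
with desired trajectory $q^d$ and error $e=q-q^d$.

\begin{assumption}\label{a1}
$M$ and $N$ are locally Lipschitz, and $M(q)$ is symmetric positive definite. The disturbance $d$ is deterministic, measurable and bounded, and $\dot q^d$ is Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
The measurements are $y(t)=e(t)+\sigma\xi(t)$ at $t=0,h,2h,\ldots$, where the $\xi(t)$ are independent standard normal vectors and $\sigma>0$ is fixed and known.
\end{assumption}

Between samples, $y$ and $\xi$ are held constant. A controller is any rule, possibly randomized, that determines an integrable torque causally from $y$. The overall uncertainty along the desired trajectory, in units of acceleration, is
\[
f=\ddot q^d+M(q^d)^{-1}\big(N(q^d,\dot q^d)+d\big).
\]
Fix $\theta_0>0$ and $\gamma\in[0,1)$. The \emph{recovery time} and the recent size of the uncertainty at joint $i$ are
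\[
\theta=\theta_0h^{\gamma/5},\qquad c_i(t)=\operatorname*{ess\,sup}_{[t-\theta,t]\cap[0,T]}|f_i| .
\]
An error bound in terms of $c_i(t)$ limits both faults of an adaptive law. It must hold immediately after the uncertainty rises, which limits underestimation. It must also tighten within the time $\theta$ after the uncertainty falls, which limits overestimation.

The worst disturbance and the best filter both come from the extremal trajectory of Fuller's problem \cite{fuller}. Its role in estimation is known \cite{leonov,gao}. The properties needed here are verified in Appendix A.

\begin{lemma}\label{lf}
There are compactly supported functions $\psi\in W^{2,\infty}[0,\infty)$ and $P\in C^3[0,\infty)$ such that
\begin{gather*}
\psi(0)=1,\qquad \|\ddot\psi\|_\infty=1,\qquad \|\psi\|_2^2=\tfrac25\sqrt{C_F},\\
P(0)=0,\qquad \dot P(0)=-1,\qquad \|P\|_1=\tfrac15,\qquad \|\ddot P\|_2^2=\frac{8}{5\sqrt{C_F}} .
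\end{gather*}
\end{lemma}

\begin{theorem}\label{t1}
Let Assumption \ref{a2} hold. Let $M$ be constant, $N=0$, $q^d=0$ and $q(0)=\dot q(0)=0$. Fix $c>0$, $T_0\in[0,T)$ and $\Gamma,\Gamma_0\ge0$. For each $h$ take any controller, which may know all these data.
\begin{enumerate}
\item[(i)] If $\Gamma<c^{1/5}$, there are disturbances $d_h$ with $|f|\le c$ for which the probability of
\begin{equation}\label{ev1}
|e_1(t)|\le\Gamma b^2\quad\text{for all }t\in[T_0,T]
\end{equation}
tends to zero.
\item[(ii)] If $\Gamma+\Gamma_0<(1+\sqrt\gamma)^{4/5}c^{1/5}$, there are disturbances $d_h$ with $|f|\le c$ for which the probability that both \eqref{ev1} and
\begin{equation}\label{ev2}
|e_1(t)|\le\Gamma_0b^2\quad\text{for all }t\in[T_0,T]\text{ with }c_1(t)=0
\end{equation}
hold tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f=(\ddot W,0,\ldots,0)^T$ with $W(0)=\dot W(0)=0$. Then $e_1=U-W$, where $U$ is the first component of the double integral of $M^{-1}\tau$. The controller knows $U$, so its information about $W$ consists of the samples of $U-y_1=W-\sigma\xi_1$. It suffices to use a random $W$, because some realization has a success probability no larger than the average.

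Extend $\psi$ to a compactly supported $W^{2,\infty}$ function on $\mathbb R$ with $|\ddot\psi|\le1$. For $r>0$, a \emph{pulse} with test instant $t_*$ is
\[
c\varsigma^2\psi\big((t_*-t)/\varsigma\big),\qquad \varsigma=(r/c)^{2/5}b .
\]
Its second derivative is bounded by $c$, it occupies a slot of length $\asymp b$, and its value at $t_*$ is $r^{4/5}c^{1/5}b^2$. Let $\sigma D$ be the Euclidean norm of its samples up to $t_*$. A Riemann sum and \eqref{units} give
\begin{equation}\label{shift}
D^2=(1+o(1))\frac{c^2\varsigma^5\|\psi\|_2^2}{\sigma^2h}=(r^2+o(1))\frac{2\ell}5 .
\end{equation}

\textbf{Case (i):} Choose $r<1$ with $r^{4/5}c^{1/5}>\Gamma$. Fill $[T_0,T]$ with $h^{-1/5+o(1)}$ disjoint pulses having independent fair signs. Under \eqref{ev1}, the sign of $U$ at each test instant equals the sign of that pulse. Given everything before the slot, this fails with probability at least $\Phi(-D)=h^{r^2/5+o(1)}$. Since $r<1$, the probability that it never fails tends to zero.

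\textbf{Case (ii):} For $\gamma=0$ the claim follows from Case (i), so let $\gamma>0$. Choose $r<1+\sqrt\gamma$ with $r^{4/5}c^{1/5}>\Gamma+\Gamma_0$. Place $\asymp1/\theta$ disjoint periods of length $2\theta$ in $[T_0,T]$, and $n_s\asymp\theta/b$ disjoint slots in the second half of each. Independently in each period, use no pulse with probability $1/2$, and otherwise one positive pulse in a uniformly chosen slot.

Condition on everything before a period. Let $\Pb_0$ be the law with no pulse in it, and $\Pb_j$ the law with a pulse in slot $j$. Let $A_j$ be the event that $j$ is the first slot of the period at whose test instant $U>\Gamma_0b^2$. Without a pulse, \eqref{ev2} excludes every $A_j$. With a pulse in slot $j$, \eqref{ev1} and \eqref{ev2} force $A_j$.

If $\sum_j\Pb_0(A_j)\ge\ell\theta$, the period contains a violation with probability at least $\ell\theta/2$. Otherwise, at least half of the slots satisfy $\Pb_0(A_j)\le2\ell\theta/n_s=h^{1/5+o(1)}$. For these slots, the Neyman-Pearson lemma and \eqref{shift} give
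\[
1-\Pb_j(A_j)\ge\Phi\Big(\Phi^{-1}\big(1-\Pb_0(A_j)\big)-D\Big)\ge\Phi\Big((1-r+o(1))\sqrt{2\ell/5}\Big)\ge\ell\theta
\]
for small $h$, because $r-1<\sqrt\gamma$. So each period contains a violation with conditional probability at least $\ell\theta/4$. There are $\asymp1/\theta$ periods and $\ell\to\infty$, which proves the claim.
\end{proof}

\begin{remark}
Case (i) is a causal version of the argument in \cite{koro,donoho}. In Case (ii), the term $1$ pays for avoiding false alarms at about $1/b$ opportunities, and $\sqrt\gamma$ pays for missing none of about $1/\theta$ pulses. The same sum of square roots governs exact recovery of sparse signals \cite{gjwy}.
\end{remark}

\subsection{Filtered Time-Delayed Estimates}
The controller updates at $t_m=m\Delta$, where $\Delta\sim b/\ell$ is a multiple of $h$. Let $H\sim h^{1/10}$ be a multiple of $\Delta$, and put $\alpha=h^{1/40}$. On the block $[t_m,t_{m+1})$ the torque is constant:
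\begin{equation}\label{input}
\tau=\hat Mu+\alpha\zeta_m .
\end{equation}
The probing vectors $\zeta_m$ are uniform on $\{-1,1\}^n$, independent of each other and of $\xi$. The auxiliary input $u$ is zero before time $H$.

Let $\phi(s)=30s^2(1-s)^2$ on $[0,1]$ and $\phi_m(t)=\Delta^{-1}\phi((t-t_m)/\Delta)$. At each positive multiple of $H$, set
\begin{equation}\label{ident}
\hat M=\hat B^{-1},\qquad \hat B=\frac{\Delta}{\alpha H}\sum_m\Big(\int_{t_m}^{t_{m+1}}\ddot\phi_m\,y\,dt\Big)\zeta_m^T .
\end{equation}
The sum runs over the last $H/\Delta$ blocks. Before time $H$, or if $\hat B$ is singular, set $\hat M=I$.

The rest of the controller acts joint by joint, and the joint index is omitted. Use the finite grid $\lambda_j=\ell^{-1}(1+1/\ell)^j\le\ell$, $j=0,\ldots,J$, and put
\[
\varsigma_j=\frac b{\lambda_j^2},\qquad \beta_j=\frac1{5\lambda_j^4},\qquad s_j=\frac45\lambda_j .
\]
Let $Q(s)=-(1-s)^2(1+2s)$ on $[0,1]$ and $Q=0$ afterwards. With $P_j(s)=\varsigma_jP(s/\varsigma_j)$ and $Q_j(s)=Q(s/\varsigma_j)$, define at each $t_m\ge H$
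\begin{equation}\label{est}
X_j=b^{-2}(\ddot P_j*y-P_j*u),\qquad Y_j=b^{-1}(\ddot Q_j*y-Q_j*u).
\end{equation}
These use input and position data from a window of length $O(b\ell^2)$. The kernels $\ddot Q$ and $\ddot\phi$ are those of the algebraic differentiators of \cite{reger} used in \cite{roy}.

Let $\tilde f=u-\ddot e$. Integration by parts gives $\ddot F*e-F*\ddot e=-\dot F(0)e-F(0)\dot e$ for $F=P_j,Q_j$. Hence, while $\dot e=O(1)$,
\begin{equation}\label{dec}
\begin{aligned}
X_j&=e/b^2+\mu_j+\eta_j,&\quad \mu_j&=-b^{-2}P_j*\tilde f+O(h^{1/2}),\\
Y_j&=\dot e/b+\mu_j'+\eta_j',& \mu_j'&=-b^{-1}Q_j*\tilde f+O(h^{1/2}).
\end{aligned}
\end{equation}
Here $\eta_j=\sigma b^{-2}\ddot P_j*\xi$ and $\eta_j'=\sigma b^{-1}\ddot Q_j*\xi$, and the $O(h^{1/2})$ terms come from holding the samples. If $|\tilde f|\le\lambda^5-h^{1/3}$ on the window, then
\begin{equation}\label{bias}
|\mu_j|\le\beta_j\lambda^5,\qquad |\mu_j'|\le\lambda^5/(2\lambda_j^2)\qquad\text{for all }j.
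\end{equation}

Call $\sqrt{2\ell/5}$ times the standard deviation of a centred Gaussian variable its \emph{threshold}. The variable exceeds $z$ times its threshold in modulus with probability at most $2e^{-\ell z^2/5}$. The variance of $(F*\xi)(t_m)$ is $h$ times the squared $L^2$ norm of the step function obtained by averaging $F$ over sampling intervals. By Lemma \ref{lf}, the threshold of $\eta_j$ therefore lies in $[s_j-h^{1/2},s_j]$. Since $\|\ddot Q\|_2^2=12$, the threshold of $\eta_j'$ is at most $2\lambda_j^3$. The threshold $s_{jk}$ of $\eta_j-\eta_k$ is a known number. For $j\ne k$ and small $h$, the triangle inequality gives
\begin{equation}\label{sjk}
\tfrac12\ell^{-2}\le s_{jk}\le s_j+s_k .
\end{equation}

\subsection{Gain Adaptation: Related Work}
The law of \cite{plestan} lowers the gain when the sliding variable $s$ is below a threshold. TARC \cite{roy} lowers it when $\|s(t)\|\le\|s(t-h)\|$. The barrier law of \cite{obeid} makes the gain a function of the present $s$. In each case the decision to lower the gain rests on the latest observations. The law proposed below instead retains every piece of evidence of large uncertainty for a prescribed time, and then discards it.

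Several ingredients are borrowed. Pairwise comparison of windows is Lepski's method \cite{lepski}, and the successive projections are a variant of the interval rule in \cite{gn}. The feedback is homogeneous of positive degree, as in \cite{apa}. Identification by a small random input is classical \cite{cg}. The new steps are Lemmas \ref{lr} and \ref{le}. They show that retaining the evidence attains the constants of Theorem \ref{t1} for all levels of uncertainty at once.

\subsection{Hold-and-Release Adaptive Robust Control}
At $t_m\ge H$, let $\hat\lambda$ be the smallest grid point for which
\begin{equation}\label{adapt}
|X_j-X_k|\le(\beta_j+\beta_k)\hat\lambda^5+s_{jk}
\end{equation}
holds for all $j,k$ and at all update instants in $[t_m-\theta/3,t_m]\cap[H,T]$. If there is none, take $\lambda_J$. The number $\hat\lambda^5$ plays the role of the adaptive gain.

Let $w_j=\beta_j\hat\lambda^5+s_j-\hat\lambda$. By the weighted arithmetic-geometric mean inequality, $w_j\ge0$, with equality when $\lambda_j=\hat\lambda$. Starting from zero, and in increasing order of $j$, compute
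\begin{equation}\label{proj}
\begin{aligned}
\hat x&\ \text{ by successive projection onto }[X_j-w_j,\,X_j+w_j],&&\lambda_j\ge\hat\lambda,\\
\hat v&\ \text{ by successive projection onto }[Y_j-2\lambda_j^3,\,Y_j+2\lambda_j^3],&&0\le j\le J .
\end{aligned}
\end{equation}

Fix a transient time $T_0\in(0,T)$. Let $p$ be the cubic on $[H,T_0]$ with $p(H)=b^2\hat x(H)$, $\dot p(H)=b\hat v(H)$ and $p(T_0)=\dot p(T_0)=0$, continued by zero. The auxiliary input, computed at $t_m\ge H$, is
\begin{equation}\label{aux}
u=-K_2\big\lceil\hat v-\dot p/b+K_1(\hat x-p/b^2)^3\big\rfloor^{5/3}.
\end{equation}
The gains come from the next lemma, which is proved in Appendix B.

\begin{lemma}\label{lv}
For $\delta\in(0,1)$ there are constants $K_1,K_2,L_1$ and a function $V(x,v)$, with
\[
|x|^3\le(1+\delta)V,\qquad |v|\le L_1V,\qquad V\le|x|^3+|v|,
\]
such that the following holds for every $\rho>0$. If
\[
\dot x=v,\qquad \dot v=-K_2\big\lceil v+\nu_2+K_1(x+\nu_1)^3\big\rfloor^{5/3}+\nu_3
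\]
with measurable $|\nu_1|\le\rho$, $|\nu_2|\le6\rho^3$ and $|\nu_3|\le\rho^5$, then the set $V\le(1+\delta)^3\rho^3$ is forward invariant and is reached within the time $\frac32\rho^{-2}$.
\end{lemma}

The following lemma says that large noise occurs only in situations that have already arisen many times. One of the earlier occurrences has then raised the gain.

\begin{lemma}\label{lr}
Let $C>0$ and $g>\sqrt\gamma$ be fixed. Let $m$ range over at most $e^\ell$ consecutive integers, divided into at most $h^{-\gamma/5+o(1)}$ runs. Suppose that
\begin{itemize}
\item the numbers $a_m$ are deterministic and $|a_m|\le\ell^C$;
\item the $Z_m$ are centred Gaussian variables of threshold $1$, and any subfamily with index gaps at least $\ell^C$ is independent;
\item the random variables $R_m$ satisfy $\Pb(R_m>z)\le\ell^Ce^{-\ell z^2/5}$ for $z\ge0$.
\end{itemize}
Then, outside an event whose probability is at most a fixed positive power of $h$, every $m$ with $R_m>g$ has an $m'\le m$ in its run such that
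\[
a_{m'}+Z_{m'}\ge a_m+R_m-g .
\]
\end{lemma}

\begin{proof}
Put $\kappa=(g-\sqrt\gamma)/3$ and divide $[-\ell^C,\ell^C]$ into bins of width $\kappa$. Let $S_m$ consist of those $m'\le m$ in the run of $m$ for which $a_{m'}$ lies in the bin of $a_m$. Write $|S_m|=e^{\ell r_m^2/5}$, with $0\le r_m\le\sqrt5$. These quantities are deterministic.

For each run and bin, the numbers $1/|S_m|$ form a harmonic sum of size at most $1+\ell$. Therefore
\[
\sum_m\Pb\big(R_m>\sqrt\gamma+r_m+\kappa\big)\le\ell^Ce^{-\ell(\gamma+\kappa^2)/5}\sum_m\frac1{|S_m|}\le h^{\kappa^2/5+o(1)} .
\]
So it may be assumed that $r_m\ge R_m-g+2\kappa$ for all $m$. In particular, $R_m>g$ implies $r_m>2\kappa$.

Fix $m$ with $r_m>2\kappa$. The set $S_m$ indexes at least $|S_m|/(2\ell^C)$ independent variables $Z_{m'}$. Each exceeds $r_m-\kappa$ with probability at least $\ell^{-1}e^{-\ell(r_m-\kappa)^2/5}$. The probability that none does is at most $\exp(-\frac12\ell^{-C-1}e^{\ell\kappa^2/5})$, which is negligible even after summing over $m$. For an index $m'$ that does,
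\[
a_{m'}+Z_{m'}\ge a_m+r_m-2\kappa\ge a_m+R_m-g.\qedhere
\]
\end{proof}

\begin{lemma}\label{le}
Fix $G\in(1,3]$, and let $\lambda$ range over a compact subset of $(0,\infty)$. Suppose that $\hat\lambda\le\lambda$, $0\le R\le1$ and
\[
X_j=x+\mu_j+\eta_j,\qquad |\mu_j|\le\beta_j\lambda^5,\qquad |\eta_j|\le Rs_j\qquad\text{for all }j.
\]
If $R>G-1$, suppose also that
\begin{equation}\label{memory}
|\mu_j-\mu_k|\le(\beta_j+\beta_k)\hat\lambda^5+(G-R)(s_j+s_k)\qquad\text{for all }j,k.
\end{equation}
Then $|\hat x-x|\le G^{4/5}\lambda+o(1)$, uniformly.
\end{lemma}

\begin{proof}
Put $E_j=|X_j-x|-w_j$. After the projection with index $j$, the error is at most $E_j+2w_j$. It is also at most the larger of $E_j$ and the previous error. The first interval has zero width, so
\begin{equation}\label{maxE}
|\hat x-x|\le\max\{E_j:\lambda_j\ge\hat\lambda\}.
\end{equation}
Moreover,
\[
E_j\le F_j:=\hat\lambda+\beta_j(\lambda^5-\hat\lambda^5)-(1-R)s_j,
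\]
and $F_j$ is nonincreasing in $j$. Since $\lambda^5-\hat\lambda^5\le5\lambda^4(\lambda-\hat\lambda)$,
\begin{equation}\label{fine}
E_j\le\hat\lambda+G^{4/5}(\lambda-\hat\lambda)\le G^{4/5}\lambda\qquad\text{whenever }\lambda_j\ge G^{-1/5}\lambda .
\end{equation}
This proves the claim if $\hat\lambda\ge G^{-1/5}\lambda$. From now on let $\hat\lambda<G^{-1/5}\lambda$, and put $S=(\lambda^5+\hat\lambda^5)^{1/5}$. For $r$ in a compact subset of $(0,\infty)$, the first grid point $\lambda_k\ge Sr^{-1/5}$ satisfies
\begin{equation}\label{opt}
\beta_kS^5+rs_k=r^{4/5}S+o(1).
\end{equation}

\textbf{Case (i):} $(1+R)^{4/5}S\le G^{4/5}\lambda+\hat\lambda$. Use \eqref{opt} with $r=1+R$. Then $\lambda_k\ge\hat\lambda$, because $S^5\ge2\hat\lambda^5$. All later projections have $E_j\le F_k$, so
\[
|\hat x-x|\le F_k+2w_k=\beta_kS^5+(1+R)s_k-\hat\lambda\le G^{4/5}\lambda+o(1).
\]
This case includes every $R\le G-1$, since $S\le\lambda+\hat\lambda/5$ and $G^{4/5}\le5$.

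\textbf{Case (ii):} $R>G-1$ and $(G-R)^{4/5}S\le\lambda-\hat\lambda$. Use \eqref{opt} with $r=G-R\ge G-1$. From $|\mu_j|\le|\mu_k|+|\mu_j-\mu_k|$ and \eqref{memory},
\[
E_j\le\hat\lambda+(G-1)s_j+(G-R)^{4/5}S+o(1)\le\lambda+(G-1)s_j+o(1).
\]
For $\lambda_j<G^{-1/5}\lambda$, concavity of $G^{4/5}$ gives
\[
(G-1)s_j\le\tfrac45(G-1)G^{-1/5}\lambda\le(G^{4/5}-1)\lambda .
\]
The claim follows from \eqref{maxE} and \eqref{fine}.

It remains to show that one of the two cases occurs. Otherwise $R>G-1$ and both defining inequalities are reversed. Raising them to the power $5/4$ and adding gives
\begin{equation}\label{contra}
(1+G)S^{5/4}>(G^{4/5}\lambda+\hat\lambda)^{5/4}+(\lambda-\hat\lambda)^{5/4}.
\end{equation}
Clarkson's scalar inequality \cite{clarkson} states that
\[
(1+z)^a+(1-z)^a\ge2\big(1+z^{a/(a-1)}\big)^{a-1}\qquad(1<a\le2,\ 0\le z\le1).
\]
With $a=5/4$ and $z=\hat\lambda/\lambda$, it shows that \eqref{contra} is false when $G$ is replaced by $1$. Now increase $G$ from $1$ to its actual value. The left side has derivative $S^{5/4}$. The right side has derivative $(\lambda^5+G^{-4/5}\lambda^4\hat\lambda)^{1/4}$, which is at least $S^{5/4}$ because $\hat\lambda<G^{-1/5}\lambda$ throughout. Hence \eqref{contra} remains false.
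\end{proof}

\begin{theorem}\label{t2}
Fix $\delta\in(0,1)$ and use the controller \eqref{input}--\eqref{est}, \eqref{adapt}--\eqref{aux}, which depends only on $n,h,\sigma,\theta,T_0$ and $\delta$. Let Assumptions \ref{a1} and \ref{a2} hold, and fix any initial state and any $c_0>0$. With probability tending to one, the solution exists on $[0,T]$, and $q,\dot q,\tau$ are bounded by a constant independent of $h$. On the same event, for every joint $i$ and every $t\in[T_0+\theta,T]$, with $c=\max\{c_i(t),c_0\}$,
\begin{gather}
|e_i(t)|\le(1+\delta)^4(1+\sqrt\gamma)^{4/5}c^{1/5}b^2,\label{main}\\
|\dot e_i(t)|\le C_\delta c^{3/5}b,\qquad \big|\big(M(q)^{-1}\tau\big)_i(t)\big|\le C_\delta c .\label{effort}
\end{gather}
The constant $C_\delta$ depends only on $\delta$. The convergence of the probability is uniform over $d$ in any bounded subset of $L^\infty$.
\end{theorem}

\begin{proof}
Write $B=M^{-1}$. Consider the curves $p$ whose initial data lie within distance $1$ of $(e(0),\dot e(0))$. Let $\mathcal K$ be a compact set containing the unit neighbourhoods of the initial state and of all the corresponding curves $(q^d+p,\dot q^d+\dot p)$. Choose a constant
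\[
\bar c\ge2+\sup|\ddot p|+\operatorname*{ess\,sup}_{t\in[0,T]}\,\sup_{\mathcal K}\big|\ddot q^d+B(N+d)\big| .
\]
Both $\mathcal K$ and $\bar c$ can be chosen independently of small $h$. All estimates below depend on $d$ only through a bound on its $L^\infty$ norm.

\textbf{Step 1: Noise.} With probability tending to one, at all update instants and in all joints,
\begin{equation}\label{noise}
|\eta_j|\le s_j,\qquad |\eta_j-\eta_k|\le s_{jk},\qquad |\eta_j'|\le2\lambda_j^3\qquad\text{for all }j,k.
\end{equation}
Indeed, there are at most $h^{-1/5}\ell^{O(1)}$ variables, and each fails with probability at most $2h^{1/5}e^{-\sqrt{\log(1/h)}/5}$.

Suppose that \eqref{bias} holds, for a grid point $\lambda$, at all instants inspected in \eqref{adapt}. Then $\lambda$ passes that test. Also, the velocity error is at most $\frac92\lambda^3$ after the projection with $\lambda_j=\lambda$. Later intervals lie within $\lambda^3/2$ of $\dot e/b$, so later projections preserve this bound. Thus
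\begin{equation}\label{basic}
\hat\lambda\le\lambda,\qquad |\hat v-\dot e/b|\le5\lambda^3 .
\end{equation}

\textbf{Step 2: Inertia.} Call a block regular if it starts in $\mathcal K$ and has $|\hat Mu|\le\ell$. Regularity is decided before $\zeta_m$ is drawn. On a regular block the state changes by $O(\ell\Delta)$. Integrating by parts and freezing the state at $t_m$ gives
\[
\int\ddot\phi_my\,dt=\alpha B(q(t_m))\zeta_m+A_m+\sigma\int\ddot\phi_m\xi\,dt+O(\ell^2\Delta+h/\Delta^2).
\]
Here $A_m=O(\ell)$ is determined before $\zeta_m$ is drawn. The Gaussian terms are independent of each other and of the probing vectors, and have standard deviation $O(\sqrt{h/\Delta^5})=O(\ell^2)$.

Multiply by $\zeta_m^T/\alpha$ and use $\mathbb E\,\zeta_m\zeta_m^T=I$. Apart from $B(q(t_m))$ and the remainder, this leaves martingale differences that are sub-Gaussian with parameter $O(\ell^2/\alpha)$. Replace them by zero on blocks that are not regular. By the Azuma-Hoeffding inequality, with probability tending to one, all their averages in \eqref{ident} are
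\[
O\big(\ell^3\alpha^{-1}\sqrt{\Delta/H}\big)=h^{1/40+o(1)} .
\]
The matrix $B(q)$ varies by $O(H)$ over a time $2H$. Consequently, as long as the blocks used so far are regular, $\hat M=O(1)$ and $B(q)\hat M-I=O(h^{1/50})$ after time $H$. If also $|u|\le\ell$, then
\begin{equation}\label{ftilde}
B(q)\tau=u+O(h^{1/60}),\qquad \tilde f=\ddot q^d+B(N+d)+O(h^{1/60}).
\end{equation}
These relations also hold before time $H$, when $u=0$.

\textbf{Step 3: Boundedness.} Work on the events of Steps 1 and 2. On $[0,H]$ the state moves by $O(H)$. For $t\ge H$ put $x=(e-p)/b^2$ and $v=(\dot e-\dot p)/b$ in each joint. Let $\bar\rho=3\bar c^{1/5}$, and let $\lambda$ be the first grid point with $\lambda^5\ge\bar c$. It is shown by induction that all blocks before $t_m$ are regular and have $|u|\le\ell$, and that $V(x,v)\le(1+\delta)^3\bar\rho^3$ on $[H,t_m]$.

The first two properties and \eqref{ftilde} imply \eqref{bias} up to $t_m$. By \eqref{basic}, and Lemma \ref{le} with $G=2$ and $R=1$,
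\begin{equation}\label{rough}
|\hat x-e/b^2|\le2\lambda,\qquad |\hat v-\dot e/b|\le5\lambda^3\qquad\text{at }t_m .
\end{equation}
At $t_m=H$, this shows that $p$ is one of the curves considered above and that $V\le13\lambda^3\le\bar\rho^3$. The induction therefore starts.

At a general $t_m$, the bound on $V$ places the state within $O(b)$ of $(q^d+p,\dot q^d+\dot p)$. Together with \eqref{rough}, it gives $u=O(1)$ and $\tau=O(1)$ on the next block. That block is thus regular, and $x,v$ change on it by $O(\Delta/b)=o(1)$. In the time variable $t/b$, the pair $(x,v)$ obeys the equation of Lemma \ref{lv} with $\rho=\bar\rho$. There $\nu_1,\nu_2$ are the estimation errors plus these $o(1)$ changes, and $\nu_3=-\tilde f-\ddot p$. Invariance completes the induction.

This proves existence and boundedness. It also gives $|e|+|\dot e|=O(b)$ after $T_0$, so that
\begin{equation}\label{ff}
\tilde f=f+O(h^{1/60})\qquad\text{on }[T_0,T].
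\end{equation}

\textbf{Step 4: Effect of holding.} Put $G=1+\sqrt\gamma+\delta$. Divide the update instants in $[T_0+\theta/3,T]$ into $O(1/\theta)$ runs of duration at most $\theta/3$. For a joint and an ordered pair $j\ne k$, apply Lemma \ref{lr} with $g=\sqrt\gamma+\delta/2$ and
\[
a_m=\frac{((P_k-P_j)*f)(t_m)}{b^2s_{jk}},\qquad Z_m=\frac{(\eta_j-\eta_k)(t_m)}{s_{jk}},\qquad R_m=\max_{j'}\frac{|\eta_{j'}(t_m)|}{s_{j'}} .
\]
Its hypotheses follow from \eqref{sjk} and the window length $O(b\ell^2)$. There are only $\ell^{O(1)}$ joints and pairs, so with probability tending to one its conclusion holds for all of them.

By \eqref{dec}, \eqref{sjk} and \eqref{ff}, $(\mu_j-\mu_k)(t_m)/s_{jk}=a_m+o(1)$ uniformly. Suppose that $R_m>G-1$. The instant $t_{m'}$ supplied by Lemma \ref{lr} is inspected in \eqref{adapt} at time $t_m$. Hence
\[
(\beta_j+\beta_k)\hat\lambda(t_m)^5+s_{jk}\ \ge\ (X_j-X_k)(t_{m'})\ \ge\ (\mu_j-\mu_k)(t_m)+(R_m-G+1)s_{jk}.
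\]
Since $R_m\le1$ and $s_{jk}\le s_j+s_k$, condition \eqref{memory} holds at $t_m$ with $R=R_m$.

\textbf{Step 5: Ultimate bound.} Fix $i$, $t$ and $c$ as in the statement, and let $\lambda$ be the first grid point with $\lambda^5\ge c+h^{1/100}$. Then $\lambda=c^{1/5}+o(1)$ lies in a fixed compact subset of $(0,\infty)$. For $t_m\in[t-\theta/3,t]$, all windows inspected in \eqref{adapt} lie in $[t-\theta,t]$, because $b\ell^2=o(\theta)$. By \eqref{ff}, they satisfy \eqref{bias}. Now \eqref{basic}, Step 4 and Lemma \ref{le} give
\[
|\hat x-e_i/b^2|\le G^{4/5}c^{1/5}+o(1),\qquad |\hat v-\dot e_i/b|\le5c^{3/5}+o(1).
\]
So Lemma \ref{lv} applies on $[t-\theta/4,t]$ with $\rho=(1+\delta)G^{4/5}c^{1/5}$. Its settling time, in the original time variable, is $O(b)=o(\theta)$. Therefore, at time $t$,
\[
|e_i|\le(1+\delta)^2\rho\,b^2,\qquad |\dot e_i|\le8L_1\rho^3b .
\]
Since $G\le(1+\delta)(1+\sqrt\gamma)$, this proves \eqref{main} and the velocity bound. By \eqref{aux}, $|u_i|$ is at most $\rho^5$ times a constant depending only on $\delta$. The last bound in \eqref{effort} follows from \eqref{ftilde}.
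\end{proof}

\begin{remark}
The two theorems match. Suppose that some controller satisfied \eqref{main}, for every $c_0$ and uniformly in bounded $d$, with a constant $A<(1+\sqrt\gamma)^{4/5}$ in front of $c^{1/5}b^2$. Taking $\Gamma=Ac^{1/5}$ and $\Gamma_0=Ac_0^{1/5}$, with $c_0$ small, would contradict Theorem \ref{t1}(ii). Hence $(1+\sqrt\gamma)^{4/5}$ is the infimum of the constants attainable over the class. For $\gamma=0$, Theorem \ref{t1}(i) shows that knowing $c$ and the model does not lower it.
\end{remark}

\begin{remark}
To leading order, the largest sampling interval that permits an ultimate bound $\varpi$ is given by
\[
h\log\frac1h=\frac{\sqrt{C_F}\,\varpi^{5/2}}{(1+\sqrt\gamma)^2\sigma^2\sqrt c}.
\]
Fast recovery thus costs up to a factor of four in sampling rate. The parameters of the controller were chosen to keep the proof short. The constant $C_\delta$ is large, and the value of $h$ below which the guarantee becomes effective is very small and depends on the plant. No claim is made about this tuning at practical sampling rates.
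\end{remark}

\section{Conclusion}
The optimal ultimate bound has been found for adaptive-robust control of fully actuated Euler-Lagrange systems from position samples with Gaussian noise, on a fixed horizon and in the limit of fast sampling. Ignorance of the model and of the uncertainty bound costs nothing to leading order if a fixed recovery time is allowed. Recovery within a time of order $h^{\gamma/5}$, $0\le\gamma<1$, costs exactly the factor $(1+\sqrt\gamma)^{4/5}$. One controller structure, using time-delayed input and position data, approaches this limit for every such $\gamma$ with bounded torque. Friction that is discontinuous in the state, non-Gaussian noise and good constants at finite $h$ are not covered.

\appendices
\section{Proof of Lemma \ref{lf}}
Let $\varrho\in(0,1)$ solve $\varrho+1/\varrho=(3+\sqrt{33})/2$, and write $C=C_F$ and $L=1+\varrho$. Direct substitution gives
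\begin{equation}\label{alg}
(1+\varrho^2)^2=3\varrho(1+\varrho)^2,\qquad C=\frac{1-\varrho^2}{2(1+\varrho^2)} .
\end{equation}
On $[0,L]$ define
\[
\chi(t)=-\frac{C^2}2t+\frac C2t^2-\frac{t^3}6+\frac{t^4}{24},\qquad z=\ddot\chi=C-t+\frac{t^2}2 .
\]
By \eqref{alg}, $z(L)=-C\varrho^2$, $\dot z(L)=\varrho$ and
\[
\chi(L)=\frac{L^3}{24}\big(\varrho-3(1-2C/L)^2\big)=0 .
\]
Differentiation and evaluation at $t=0$ show that
\begin{equation}\label{ham}
\tfrac12z^2-\dot\chi\dot z+\chi\ddot z=0 .
\end{equation}
In particular, $\dot\chi(L)=C^2\varrho^3/2$. These boundary values show that the rule $\chi(L+\varrho t)=-\varrho^4\chi(t)$ extends $\chi$ to a $C^3$ function supported in $[0,L/(1-\varrho)]$. On that interval, $z=\ddot\chi$ satisfies \eqref{ham} and $|\ddot z|=1$ almost everywhere.

On $(0,L)$ the function $z$ changes sign once, from positive to negative. Since $\dot\chi(0)<0<\dot\chi(L)$, the function $\dot\chi$ also changes sign once. Hence $\chi<0$ on $(0,L)$, and by scaling $\chi\ddot z=-|\chi|$ almost everywhere. Integration by parts gives
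\[
\|z\|_2^2=\int_0^\infty z\ddot\chi\,dt=\frac{C^3}2-\|\chi\|_1,
\]
while integrating \eqref{ham} gives $\|z\|_2^2=4\|\chi\|_1$. So $\|\chi\|_1=C^3/10$ and $\|z\|_2^2=2C^3/5$. The functions
\[
\psi(t)=C^{-1}z(\sqrt C\,t),\qquad P(t)=2C^{-5/2}\chi(\sqrt C\,t)
\]
have the stated properties.\hfill$\square$

\section{Proof of Lemma \ref{lv}}
Take
\[
K_1=9(4/\delta)^3,\qquad L_1=27K_1+7,\qquad L_2=4L_1/\delta,\qquad K_2=1+L_2(12L_1+1),
\]
and
\[
V=\max\big\{|v|/L_1,\ (1-1/L_2)|x|^3,\ |x^3+v/L_2|\big\}.
\]
The three comparison bounds are immediate. It suffices to prove that $\dot V\le-V^{5/3}$ almost everywhere when $V\ge(1+\delta)^3\rho^3$.

The problem is invariant under the scaling $(x,v,\rho,t)\mapsto(ax,a^3v,a\rho,a^{-2}t)$. So assume $V=1$, which gives $\rho\le1-\delta/2$, $|x|^3\le2$ and $|v|\le L_1$. Put $\Sigma=v+\nu_2+K_1(x+\nu_1)^3$. Almost everywhere, $\dot V$ equals the derivative of an active term. By symmetry there are three cases.

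\textbf{Case (i):} $v=L_1$. Then $\Sigma\ge L_1-6-27K_1=1$, so $\dot v/L_1\le(1-K_2)/L_1\le-1$.

\textbf{Case (ii):} $(1-1/L_2)x^3=1$. Then $x\ge1$, and $x^3+v/L_2\le1$ gives $v\le-x^3$. The active term has derivative $3v/x\le-3$.

\textbf{Case (iii):} $x^3+v/L_2=1$. Then $x^3\ge1-\delta/4$, so $x+\nu_1\ge\delta/4$. Also $(1-1/L_2)x^3\le1$ gives $v\ge-x^3\ge-2$. Hence $\Sigma\ge-2-6+9=1$, and
\[
3x^2v+\dot v/L_2\le12L_1+(1-K_2)/L_2=-1 .
\]
Thus $V^{-2/3}$ increases at rate at least $2/3$ outside the stated set. This gives both invariance and the settling time.\hfill$\square$

\end{document}
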